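# Sharp Thresholds for Sparsity-Constrained Group Testing in Densely Infected Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless adaptive group testing in a population of $F$ families of $M$ members. There are $k_f$ infected families, each with $k_m$ infected members, and a test may pool at most $\rho_T$ members. We assume that $k_f$, $F/k_f$, $M$ and $\rho_T$ grow, at arbitrary relative rates, and that $k_m/M\to p\in(0,1)$. For $p\ge 1/2$, we determine in closed form the number of tests needed for a vanishing error probability, including its leading constant, and we prove a strong converse. The same formula holds for $p<1/2$ under explicit conditions. If the members of an infected family are instead infected independently, we characterize the threshold for every $p$ in terms of the classical problem without families. Our scheme finds a family and its infected members with the same tests. Finding the families first and then testing their members individually can cost more by a factor approaching $\log_2 3$.

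## I. Introduction

Group testing (GT) identifies infected individuals by testing pools, where a pool is positive when it contains an infected individual [1], [2]. A test gives at most one bit, so the entropy of the infected set is a lower bound on the number of tests. Adaptive schemes attain this *counting bound* when infections are rare [3], [4]. They can miss it at a constant prevalence $p$. In particular, individual testing is optimal when $p>(3-\sqrt5)/2$ [5].

The community model of Nikolopoulos et al. [7] contains both situations, since few families are infected but an infected family may have many infected members. Jain, Cardone and Mohajer [8] added a *sparsity constraint*, which limits each pool to $\rho_T$ members, and focused on the dense regime $k_m=\Theta(M)$. Their scheme first finds the infected families by pooling sampled representatives, and then tests the members of these families individually. Because a representative of an infected family may be healthy, they analyze the first stage as GT with dilution noise. This leaves open how many tests the problem requires, and whether the two searches should be separated.

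In this work, we observe that this noise consists of the statuses of the representatives, which are what the second stage is meant to find. Once a family has been decoded, the tests that located it can be read again as tests on its members. We build a scheme on this observation and prove that it is first-order optimal in the cases listed below.

With the quantities in Table I, the answer is
$$\Phi=\min\{P+Z:\ P\ge K,\ \ Z\ge C,\ \ B(P,Z)\ge H\},\tag{1}$$
where $B(P,Z)=(P+Z)\,h\big(\tfrac{P}{P+Z}\big)$. Here $P$ and $Z$ count positive and negative results. Almost every infected member needs its own positive test. The negative tests must cover about $r$ members per family. Finally, there must be enough result strings to describe the infected set.

Under the scaling (2) below, we prove the following.

- The bound $\Phi$ is necessary for every $p$. It is sufficient if $p\ge1/2$, and also if $H\ge 2(N-K)$ or $C\ge N-K$ (Theorem 1).
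- If members are infected independently, then for every $p$ the threshold is obtained from (1) by replacing $P\ge K$ with the constraint of the classical problem (Theorem 2).
- The counting bound can be attained at every $p$, provided that $\log(F/k_f)$ is large enough relative to $M$ and that $H\ge2C$ (Corollary 2). This includes prevalences at which pooling is useless inside a known family.

The threshold in Theorem 2 is not in closed form, and we prove its converse only for independent members. Our scheme is fully adaptive. Its error probability vanishes, but we do not claim the rate $n^{-\lambda}$ of [8].

**Table I: Main quantities.**

| Quantity | Definition |
|---|---|
| $n=FM$ | Population size |
| $G=F/k_f$ | Families per infected family |
| $N=k_fM$ | Members of infected families |
| $K=pN$ | Infected members, to first order |
| $H=k_f\log G+Nh(p)$ | Entropy of the infected set, to first order |
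| $r$ | Representatives needed per family, see (3) |
| $C=Fr/\rho_T$ | Pools needed to cover these representatives |
| $L=M+\log G$ | Scale per infected family, so $H=\Theta(k_fL)$ |

**Notation.** We write $\log$ for the base-2 logarithm and $h$ for the binary entropy. "With high probability" (w.h.p.) means with probability $1-o(1)$. The letter $c$ denotes positive constants that do not depend on $n$.

## II. System Model

A set $\mathcal D$ of $k_f$ infected families is drawn uniformly at random. All members of the other families are healthy. We consider two models for the infected families, which are treated independently of each other.

- In the *fixed-count model*, which is that of [8], a uniformly random set of $k_m$ members is infected.
- In the *independent model*, each member is infected independently with probability $p$, as in the probabilistic model of [7].

Let $X$ be the set of infected members. A scheme knows the parameters, may be randomized, and performs at most $T$ noiseless adaptive tests of size at most $\rho_T$. It succeeds if it outputs $X$. Throughout, $p\in(0,1)$ is fixed and
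$$k_f\to\infty,\quad G\to\infty,\quad M\to\infty,\quad\rho_T\to\infty,\tag{2}$$
with $k_m/M\to p$ in the fixed-count model. Taking $\rho_T=n$ removes the sparsity constraint.

For $j<M$, let $\mu(j)$ be the probability that $j$ given members of an infected family are all healthy, and set $\mu(M)=0$. Define
$$r=\min\{j:\mu(j)\le 1/k_f\}.\tag{3}$$
Then $r\to\infty$, and $r\sim \ln k_f/\ln\frac1{1-p}$ if $M=\omega(\log k_f)$. In both models, the ratios $\mu(j+1)/\mu(j)$ are non-increasing. Hence $\mu(j)^{1/j}$ is non-increasing, and
$$\mu(j)\ge k_f^{-j/(r-1)}\ \ (j<r),\qquad \mu(j)\le k_f^{-j/r}\ \ (r\le j\le M).\tag{4}$$

## III. Preliminaries and Related Results

### A. Counting Result Strings

The function $B$ is concave and homogeneous of degree one, and hence superadditive. It is increasing in each argument, and $B(P,Z)\le P+Z$ with equality if and only if $P=Z$. Moreover, $\binom{P+Z}{P}\le 2^{B(P,Z)}$.

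Let $\Delta=\max\{K,C\}$. Let $\Psi=H$ if $H\ge2\Delta$. Otherwise, let $\Psi$ be the solution in $(\Delta,2\Delta)$ of $\Psi\, h(\Delta/\Psi)=H$. Then
$$\Phi=\max\{K+C,\ \Psi\}.\tag{5}$$
Indeed, if $H\ge 2\Delta$, the pair $(H/2,H/2)$ is optimal in (1). Otherwise, a feasible pair with sum $T<2\Delta$ has a coordinate at least $\Delta$, which forces $Th(\Delta/T)\ge H$. Equality in (5) is attained with the coordinates $\Delta$ and $\max\{\Psi-\Delta,\min\{K,C\}\}$.

### B. Classical GT at Constant Prevalence

A *tree* is a deterministic zero-error adaptive procedure for $b$ items, each infected independently with probability $p$. An internal node $v$ is reached with probability $\pi_v>0$. It tests a pool $S_v$, which is positive with conditional probability $x_v$. The expected numbers of positive and negative results per item are
$$\alpha=\frac1b\sum_v\pi_vx_v,\qquad \beta=\frac1b\sum_v\pi_v(1-x_v).$$
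The leaves are in bijection with the infection patterns, so the chain rule gives
$$\sum_v\pi_vh(x_v)=b\,h(p).\tag{6}$$

Let $\mathcal R_p$ be the closure of the set of pairs that dominate, coordinatewise, the pair $(\alpha,\beta)$ of some tree, for any $b$. This region is convex, because trees can be run on disjoint sets of items. Individual testing gives $(p,1-p)\in\mathcal R_p$. For $p\le1/2$, the splitting algorithm of Aldridge [6, Sec. V] gives a tree with
$$\alpha+\beta\le h(p)/0.95.\tag{7}$$
We use (7) only in Corollary 2.

### C. Sparsity-Constrained GT

Size-limited tests without families were studied in [9], [10]. For $k=n^\theta$ infections, the adaptive algorithm of [10] uses $(1+o(1))n/\rho_T+k\log\rho_T$ tests, which is first-order optimal when $\rho_T=o(n/(k\log n))$.

### D. Community-Based GT

When $k_m=\Theta(M)$, the scheme of [8] uses $O(\max\{F/\rho_T,k_f\}\log n)$ tests to find $\mathcal D$, followed by $N$ individual tests. For arbitrary priors and unrestricted pools, Nikpey et al. [11] bound the expected number of tests in terms of the entropy plus the expected number of infections. These two terms can be comparable in our setting, so that bound does not determine the leading constant.

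## IV. The Proposed GT Scheme

Fix $\eta\in(0,1/4)$ and a tree with parameters $(b,\alpha,\beta)$. Let $(P,Z)$ minimize $P+Z$ subject to
$$P\ge\alpha N,\qquad Z\ge\max\{\beta N,C\},\qquad B(P,Z)\ge H.\tag{8}$$
Note that $P+Z=\Theta(k_fL+C)$. We use pools of size at most $\rho=\min\{\rho_T,\lfloor GML\rfloor\}$, so that
$$\log\rho=O(L),\qquad Fr/\rho\le C+k_f.\tag{9}$$
The first two steps below are designed for $C=O(k_fL)$. They are omitted if $C/(k_fL)\to\infty$.

Isolating one infection per group and then applying a channel code follows the approach of Wang and Guruswami [13]. Carrying one message in the timing of another is an idea familiar from [14], and our decoder is Shannon's threshold decoder [15].

### A. First Step: Isolating the Infected Families

Divide the families into *groups* of size $g=\max\{1,\lfloor G/L^3\rfloor\}$, with the last group possibly smaller. List the first $r_0=\lceil\sqrt r\rceil$ members of each family, group by group, and cut the list into pools of size $\rho$.

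Test each pool. While it is positive, find an infected group in it by halving, *mark* that group, delete its members from all pools, and test the pool again.

### B. Second Step: Searching for Families and Members Together

**Loads.** Let $r'=\min\{M,\lceil(1+\eta)r\rceil\}$. List the first $r'$ members of each family outside the marked groups, and cut this list into a queue of *loads* of size $\lfloor(1-\eta)\rho\rfloor$. A load is discarded as soon as it takes part in a negative test.

To *check* a load, we test it alone. If it is positive, we find an infected member by halving, test all members of that family individually, and delete the family from all loads. ∎

**The codebook.** Set $P_1=P/k_f+\eta L$. Choose $Z_1\in[Z/k_f+\eta L,\ Z/k_f+\eta L+1)$ so that $t=P_1+Z_1$ is an integer. Each family $f$ draws independent symbols $\sigma_1(f),\dots,\sigma_t(f)$. A symbol is an internal node $v$ of the tree or one of two special symbols $\mathbf 1$ and $\mathbf 0$, with probabilities
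$$\mathbb P[v]=\frac{M\pi_v}{bt},\qquad \mathbb P[\mathbf 1]=\frac{P_1-\alpha M}{t},\qquad \mathbb P[\mathbf 0]=\frac{Z_1-\beta M}{t}.\tag{10}$$
We set $x_{\mathbf 1}=1$ and $x_{\mathbf 0}=0$. ∎

**The session.** Each marked group undergoes a *session* of $t$ tests. Every family in the group forms $\lfloor M/b\rfloor$ disjoint blocks of $b$ members and places them at the root of its own copy of the tree. In test $i$, family $f$ acts according to $\sigma_i(f)$.

- For $\mathbf 0$, it contributes no member. For $\mathbf 1$, it contributes all its members.
- For $v$, it takes a block located at $v$ and contributes the pool $S_v$ of that block. The block then moves to the child indicated by the result $y_i$.
- If there is no block at $v$, the family *stalls*. It acts as for $\mathbf 1$ with probability $x_v$, and as for $\mathbf 0$ otherwise.

Thus, each family runs the tree as if it were the only infected family in the group. A block that reaches a leaf is *finished*. The first load in the queue, if there is one, is added to each test. When $g=1$, a test containing the whole family is known to be positive, so we record this result without performing the test. ∎

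**The decoder.** Let $W(\cdot|\sigma)$ be the Bernoulli$(x_\sigma)$ law and $Q$ the Bernoulli$(P_1/t)$ law. The score of $f$ is
$$\sum_{i=1}^t\log\frac{W(y_i|\sigma_i(f))}{Q(y_i)}.$$
After the session, we check the first load in the queue. We *accept* the session if the following three conditions hold:

1. That load is negative, or the queue is empty.
2. Exactly one family $\hat f$ has a score of at least $\log G+\eta L$.
3. One further test, on all members of the group outside $\hat f$, is negative.

In that case, we read the finished blocks of $\hat f$ from their leaves and test its other members individually. ∎

### C. Third Step: Finishing

Check the remaining loads until the queue is empty. In each marked group whose session was not accepted, find the infected families by halving over whole families, and test their members individually. If $g=1$, no halving is needed. All members not found infected are declared healthy.

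The next two theorems give the performance of this scheme and the matching converses.

**Theorem 1.** *Assume (2), consider either model, and fix $\epsilon>0$.*

*(i) For every $p\in(0,1)$, any scheme with at most $(1-\epsilon)\Phi$ tests has an error probability tending to one.*

*(ii) Suppose that $p\ge1/2$, or $H\ge2(N-K)$, or $C\ge N-K$. Then there is a scheme with at most $(1+\epsilon)\Phi$ tests whose error probability tends to zero.*

**Theorem 2.** *Assume (2), fix $p\in(0,1)$ and $\epsilon>0$, and let*
$$\Phi_p=\min\{P+Z:\ (P,Z)\in N\mathcal R_p,\ \ Z\ge C,\ \ B(P,Z)\ge H\}.$$
*In either model, $(1+\epsilon)\Phi_p$ tests suffice for a vanishing error probability. In the independent model, $(1-\epsilon)\Phi_p$ tests do not suffice.*

*Proof:* Both theorems are proved in Section VI. ∎

**Remark 1.** Theorem 1 uses only the tree that tests a single item. In this case, a session samples one new representative from each selected family. The channel from the selection to the result is then the dilution channel [8], [12]. Each selection loses $h(p)$ bits about the identity of the family, and we recover these bits as the status of the representative.

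## V. Analysis and Comparison

We call a quantity *the threshold* if $1+\epsilon$ times it suffices for a vanishing error probability, and $1-\epsilon$ times it does not, for every $\epsilon>0$. The first corollary concerns the regime $M=\omega(\log n)$ emphasized in [8].

**Corollary 1.** *Assume (2), $p\ge1/2$ and $M=\omega(\log n)$. In either model, the threshold is*
$$\max\left\{k_fM,\ \ p\,k_fM+\frac{F\ln k_f}{\rho_T\ln\frac1{1-p}}\right\}.$$

**Corollary 2.** *Assume (2) and $H\ge2C$. In either model, the counting bound $H$ is the threshold if*

*(i) $p\ge1/2$ and $\log G\ge(2p-h(p))M$; or*

*(ii) $p<1/2$ and $\log G\ge h(p)M/3$.*

*The constant $2p-h(p)$ in (i) cannot be reduced.*

*Proof:* See Appendix A. ∎

**• Separating the two searches.** Consider a scheme that identifies $\mathcal D$ and then tests its members individually. By the counting bound for $\mathcal D$, it needs at least $(1-o(1))(k_f\log G+N)$ tests.

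Take $p>2/3$ and $\rho_T=n$, and choose $G$ so that $H\sim B(K,K/2)$. Then (5) gives $\Phi\sim3K/2$, and
$$\frac{k_f\log G+N}{\Phi}\to h(1/3)+\frac{2(1-h(p))}{3p}.$$
This ratio is about $1.31$ at $p=0.9$, and it tends to $\log 3\approx1.585$ as $p\to1$. It arises when $M=\Theta(\log G)$, that is, when the two searches have comparable costs.

**• The price of the sparsity constraint.** In the setting of Corollary 1, the threshold equals $N$ as long as $C\le(1-p)N$. In this range, locating the families is free to first order, because the tests on healthy members also clear the loads. For larger $C$, the threshold is $K+C$.

## VI. Proof of Theorems 1 and 2

We use three propositions. The first concerns an *ideal session*. This is a session without loads, in a group with exactly one infected family $f$, in which every test containing all of $f$ is positive.

**Proposition 1.** *Suppose that $C=O(k_fL)$. In either model, an ideal session w.h.p. has the following properties:*

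*(i) $f$ is the only family with a score of at least $\log G+\eta L$;*

*(ii) at least $Z/k_f$ results are negative;*

*(iii) at most $\eta L$ members of $f$ lie outside its finished blocks.*

*Proof:* See Appendix B. ∎

For the converses, we pad a scheme with empty tests so that it always performs $T$ tests. Let $\mathsf P$ and $\mathsf Z$ be its random numbers of positive and negative results.

**Proposition 2.** *Fix $\eta\in(0,1)$ and let $T=O(n)$. In either model, the probability that a scheme succeeds while violating one of*
$$\text{(i) }B(\mathsf P,\mathsf Z)\ge(1-\eta)H,\qquad\text{(ii) }\mathsf P\ge(1-\eta)K,\qquad\text{(iii) }\mathsf Z\ge(1-\eta)C-k_f$$
*tends to zero, uniformly over schemes.*

*Proof:* See Appendix C. ∎

**Proposition 3.** *In the independent model, a scheme with a vanishing error probability satisfies $(\mathbb E\mathsf P+o(N),\ \mathbb E\mathsf Z+o(N))\in N\mathcal R_p$.*

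*Proof:* See Appendix D. ∎

### A. Performance of the Scheme

We show that the scheme of Section IV w.h.p. succeeds with at most
$$P+Z+O(\eta)(k_fL+C)\tag{11}$$
tests, where the implied constant is absolute. Stopping the scheme at this budget then gives a vanishing error probability. It is enough to argue along subsequences, so we may assume that $C/(k_fL)$ is bounded or tends to infinity.

**Pool sizes.** Suppose that $C=O(k_fL)$. Since $r\to\infty$, we have $\rho\ge G/L$ for large $n$. If $g\ge2$, an entire group has at most $gM\le G/L^2\le\eta\rho$ members. If $g=1$, a performed session test contains at most $b\le\eta\rho$ members of the group. In both cases there is room for a load, and every test has size at most $\rho$. If the first two steps are omitted, only loads and their subsets or single members are tested.

**Correctness.** In an accepted session, every load that was used also took part in a negative test, and so did every member of the group outside $\hat f$. The results recorded for the blocks of $\hat f$ are therefore their true results.

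The scheme can thus err only if some family has an infected member, but none among its first $r'$ members. By (4), this has probability at most $k_f\mu(r')\le k_f^{-\eta}$.

**Number of tests.** By (9), the queue initially holds at most $(1+4\eta)(C+k_f)$ loads for large $n$. Each positive check removes an infected family and costs $O(L)$ tests. If $C/(k_fL)\to\infty$, this already proves (11), since $Z\ge C$.

Now let $C=O(k_fL)$. A pool in the first step meets at most $\rho/g+2=O(L^5)$ groups, and at most $k_f$ groups are marked. The first step therefore costs
$$\lceil Fr_0/\rho\rceil+O(k_f\log L)=o(k_fL).$$

Call an infected family *good* if it satisfies three conditions:

- It is the only family of $\mathcal D$ in its group.
- One of its first $r_0$ members is infected.
- Its ideal session has the properties in Proposition 1.

These conditions fail with probabilities $O(L^{-3})$, $o(1)$ and $o(1)$, respectively. By Markov's inequality, w.h.p. all but $o(k_f)$ infected families are good.

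The group of a good family is marked. Its session coincides with the ideal one, and is accepted, unless a load in it contains an infected member. Such a load stays in the queue until the check at the end of the session. That check removes an infected family outside the marked groups, which is not good. Hence only $o(k_f)$ sessions are spoiled by loads.

It follows that $(1-o(1))k_f$ sessions are ideal and accepted. They produce at least $(1-o(1))Z\ge(1-o(1))C$ negative results, each of which discards a load if one is left. At most $5\eta C+O(k_f)$ loads therefore remain for the third step. Each of the other $o(k_f)$ infected families costs $O(L)$ further tests. The total is at most
$$\underbrace{k_f(t+2)}_{\text{sessions}}+\underbrace{\eta k_fL}_{\text{unfinished members}}+\underbrace{5\eta C}_{\text{remaining loads}}+o(k_fL).$$
Since $k_ft\le P+Z+2\eta k_fL+k_f$, this proves (11).

### B. Proof of Theorem 1

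We have $\Phi=\Theta(k_fL+C)$, so $\Phi=O(n)$ and $k_f=o(\Phi)$.

For (i), suppose that the three inequalities of Proposition 2 hold. Then $(\mathsf P,\mathsf Z+k_f)/(1-\eta)$ is feasible in (1), so $T+k_f\ge(1-\eta)\Phi$. For $\eta<\epsilon$ and large $n$, this contradicts $T\le(1-\epsilon)\Phi$. The success probability therefore tends to zero.

For (ii), let $(P,Z)$ be a minimizer in (1). We claim that $Z\ge N-K$. This is immediate if $C\ge N-K$. In the other cases, suppose that $Z<N-K$.

- If $p\ge1/2$, then $Z<K$. Also $P>K$, because $B(K,Z)<B(K,N-K)=Nh(p)\le H$.
- If $p<1/2$ and $H\ge2(N-K)$, then $P\ge H-Z>N-K>\max\{K,Z\}$.

In both cases, $P>\max\{K,Z\}$. Moving a small amount from $P$ to $Z$ strictly increases $B$, after which $P$ can be lowered. This contradicts minimality.

Thus $(P,Z)$ satisfies (8) for individual testing, where $(\alpha,\beta)=(p,1-p)$. Applying (11) with a small $\eta$ proves (ii). ∎

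### C. Proof of Theorem 2

Again $\Phi_p=\Theta(k_fL+C)$. Let $(P,Z)$ attain $\Phi_p$. Along a subsequence, either $N=o(\Phi_p)$, or $(P,Z)/N$ converges to a point of $\mathcal R_p$.

In the first case, $(P+N,Z+N)$ satisfies (8) for individual testing. In the second case, $(P+\eta N,Z+\eta N)$ satisfies (8) for some fixed tree and all large $n$. In both cases, (11) gives the achievability claim.

For the converse, take a scheme with $T\le\Phi_p$ tests and a vanishing error probability. For large $n$,
$$B(\mathbb E\mathsf P,\mathbb E\mathsf Z)\overset{(a)}{\ge}\mathbb E\,B(\mathsf P,\mathsf Z)\overset{(b)}{\ge}(1-2\eta)H,\qquad \mathbb E\mathsf Z\overset{(b)}{\ge}(1-2\eta)C-k_f,$$
where (a) follows from concavity and (b) from Proposition 2.

By Proposition 3, we can add $o(k_fL)$ to both expectations and divide by $1-2\eta$ to obtain a feasible pair for $\Phi_p$. Since $T=\mathbb E\mathsf P+\mathbb E\mathsf Z$, we get $T\ge(1-2\eta-o(1))\Phi_p$ for every small $\eta>0$. ∎

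## Appendix A: Proof of Corollaries 1 and 2

For Corollary 1, Section VI-B shows that $\Phi\ge K+\max\{C,N-K\}$. Adding $\frac12k_f\log G=o(N)$ to both coordinates of $(K,\max\{C,N-K\})$ gives a feasible pair, by superadditivity. Hence $\Phi\sim\max\{N,K+C\}$. It remains to substitute $r\sim\ln k_f/\ln\frac1{1-p}$.

The condition in Corollary 2(i) is equivalent to $H\ge2K$, so (5) gives $\Phi=H$. If instead $\log G/M$ stays below a constant smaller than $2p-h(p)$, then $H/(2K)$ stays below a constant smaller than one. In that case, (5) shows that $\Phi/H$ is bounded away from one.

For Corollary 2(ii), take the tree in (7). By (6) and Jensen's inequality, $B(\alpha,\beta)\ge h(p)$, and so $h(\alpha/(\alpha+\beta))\ge0.95$. Since $h(0.632)<0.95$,
$$\max\{\alpha,\beta\}\le\frac{0.632}{0.95}\,h(p)<\frac23h(p).$$
The assumption gives $H\ge\frac43Nh(p)$, so $(H/2,H/2)$ is feasible for $\Phi_p$. Theorem 2 gives achievability. Theorem 1(i) gives the converse, since $\Phi\ge H$. ∎

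## Appendix B: Proof of Proposition 1

It suffices to bound the failure probability by $e^{-cL}$ in the independent model. Indeed, the fixed-count law of $f$ is obtained by conditioning on an event of probability $e^{-o(M)}$, and $M\le L$. Note that $t=\Theta(L)$, and that $P_1/t$ and $Z_1/t$ are bounded away from zero.

Write $\sigma_i=\sigma_i(f)$. Given the past of the session, a block of $f$ at node $v$ has its prior law conditioned on reaching $v$. Its pool $S_v$ is therefore positive with probability $x_v$. A stall gives a positive result with the same probability. Thus the pairs $(\sigma_i,y_i)$ are i.i.d., with channel $W$. By (10), $y_i$ has law $Q$.

**Proof of (i).** The expected score of $f$ is
$$t\,h(P_1/t)-\frac Mb\sum_v\pi_vh(x_v)\overset{(a)}{=}B(P_1,Z_1)-Mh(p)\overset{(b)}{\ge}\log G+2\eta L,$$
where (a) uses (6), and (b) uses $B(P_1,Z_1)\ge B(P,Z)/k_f+B(\eta L,\eta L)$ together with (8). The summands of this score are bounded. By Hoeffding's inequality, it falls below $\log G+\eta L$ with probability at most $e^{-cL}$.

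The symbols of a healthy family are independent of the results. Hence its score $S$ satisfies $\mathbb E[2^S]=1$, and it reaches the threshold with probability at most $2^{-\eta L}/G$. A union bound over fewer than $G$ families proves (i).

**Proof of (ii).** The number of negative results is binomial with mean $Z_1\ge Z/k_f+\eta L$. Hoeffding's inequality proves (ii).

**Proof of (iii).** Fix $\delta>0$. With probability $1-e^{-cL}$, in every prefix of the session, the count of each symbol and of each symbol–result pair is within $\delta L$ of its mean. Assume this event, and let $e_v$ be the number of stalls of $f$ at $v$.

Suppose that the internal node $v$ is the child of $w$ for the result $y$, and that $e_v>0$. At the time $\tau$ of the last stall at $v$, every block that has arrived at $v$ has also left it. Therefore,
$$\#\{i\le\tau:\sigma_i=v\}-e_v\ \ge\ \#\{i\le\tau:(\sigma_i,y_i)=(w,y)\}-e_w.$$
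For each fixed $\tau$, both counts have mean $\tau M\pi_v/(bt)$. It follows that $e_v\le e_w+2\delta L$.

The root starts with $\lfloor M/b\rfloor$ blocks, so the same argument gives $e_{\rm root}\le\delta L+1$. Thus $e_v=O(\delta L)$ for all $v$ and large $n$, with a constant that depends only on the tree.

A leaf $\ell$ with parent $w$ receives at least $M\pi_\ell/b-\delta L-e_w$ blocks, where $\pi_\ell$ is the probability of the leaf. Summing over the leaves shows that $O(\delta L)$ blocks are unfinished. Fewer than $b$ members belong to no block. A sufficiently small $\delta$ proves (iii). ∎

## Appendix C: Proof of Proposition 2

All the bounds below are uniform over deterministic schemes, so they also hold for randomized ones.

**Proof of (i).** We refine the counting argument of [4]. First, w.h.p. the realized set $X$ has prior probability at most $2^{-H+o(k_fL)}$. In the fixed-count model, this holds because every possible set has probability $\binom F{k_f}^{-1}\binom M{k_m}^{-k_f}$.

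In the independent model, let $s$ be the number of infected families with no infected member. The probability of $X$ is
$$\binom{F-k_f+s}{s}\binom F{k_f}^{-1}p^{|X|}(1-p)^{N-|X|}.$$
W.h.p., $s=o(k_f)$ and $|X|=K+o(N)$. Then $\log\binom Fs\le s\log(eF/s)=o(k_fL)$, which gives the same bound.

At most $(T+1)2^{(1-\eta)H}$ result strings violate (i), and each gives one estimate. Since $\log(T+1)=O(\log n)=o(k_fL)$, the probability of succeeding with such a string tends to zero.

**Proof of (ii).** Consider the independent model and condition on $\mathcal D$. We answer the tests by *examining* members of infected families one at a time. If a pool contains a member already found infected, we examine nobody. Otherwise, we examine its unexamined members until one is infected or none is left.

The record of examinations determines all results and the estimate. Given this record, the unexamined members are still independent with infection probability $p$. At most $\mathsf P$ infected members are found.

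If $|X|\ge(1-\eta/2)K$ and $\mathsf P<(1-\eta)K$, then at least $\eta K/2$ members remain unexamined. For any record with this many unexamined members, the estimate is correct with conditional probability at most
$$\max\{p,1-p\}^{\eta K/2}=e^{-cN}.$$
Since $|X|\ge(1-\eta/2)K$ w.h.p., this proves the claim in the independent model. The fixed-count model is obtained by conditioning on an event of probability $e^{-o(N)}$, so the claim holds there as well.

**Proof of (iii).** We use an auxiliary prior in which each family is infected independently with probability $1/G$. The original prior is recovered by conditioning on $|\mathcal D|=k_f$. By Stirling's formula, this event has probability $\Theta(k_f^{-1/2})$.

We answer the tests by examinations as before, now over the whole population. Whenever an infected member is found, we *expose* its family by revealing all its statuses for free. A test causes examinations only if it is negative or exposes a new family.

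Thus, if $|\mathcal D|=k_f$ and (iii) fails, the record contains at most $k_f$ exposed families and fewer than $(1-\eta)Fr$ examinations. Fix such a record, and let $j_f$ be the number of examined members of an unexposed family $f$. By Markov's inequality, at least $\eta F/2-k_f\ge\eta F/3$ unexposed families have $j_f\le(1-\eta/2)r$.

Given the record, the unexposed families are independent. Let $u_f$ be the conditional probability that $f$ has an infected member. Bayes' rule gives $u_f\le1/G\le1/2$. Moreover, if $j_f\le(1-\eta/2)r$, then for large $n$
$$u_f\overset{(a)}{\ge}\frac{p}{2G}\,\mu(j_f)\overset{(b)}{\ge}\frac{p}{2G}\,k_f^{-1+\eta/3}.$$
Here (a) holds because, in an infected family whose examined members are healthy, a further member is infected with probability at least $p/2$. Step (b) uses (4) and $r\to\infty$.

The most likely state of each unexposed family is that all its members are healthy. Any estimate is therefore correct with conditional probability at most
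$$\prod_f(1-u_f)\le\exp\left(-\frac{\eta p}{6}\,k_f^{\eta/3}\right).$$
This still tends to zero after division by $\Theta(k_f^{-1/2})$. ∎

## Appendix D: Proof of Proposition 3

Fix $\mathcal D$ and the randomness of the scheme. Restricting all pools to the members of $\mathcal D$ gives a procedure for $N$ independent items, with an estimate $\widehat X$. We complete it to a zero-error tree, using the definite-defectives rule of [16].

Call an item *loose* in either of two cases:

- It is outside $\widehat X$ and belongs to no negative pool.
- It is in $\widehat X$, and no positive pool meets $\widehat X$ in this item alone.

If $\widehat X$ is inconsistent with the results, we test all $N$ items individually. Otherwise, we test the loose items individually, and we test all items only if one of these results contradicts $\widehat X$.

If there is no contradiction, every item outside $\widehat X$ has appeared in a negative test. Every item in $\widehat X$ has then tested positive, either alone or together with healthy items only. The completed procedure therefore makes no error.

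Let $\ell$ be the number of loose items, and let $\kappa=\min\{p/(1-p),(1-p)/p\}$. Changing the status of one loose item in a consistent $\widehat X$ preserves all the original results. It multiplies the prior probability by at least $\kappa$. Hence
$$\mathbb P[X=\widehat X\mid\text{results}]\le\frac1{1+\kappa\ell},\qquad\text{and so}\qquad \mathbb E\big[\ell\,\mathbb 1\{X=\widehat X\}\big]\le\frac1\kappa.$$

The completion thus costs at most $1/\kappa+2N\,\mathbb P[X\ne\widehat X]$ tests in expectation. Averaged over $\mathcal D$ and the randomness of the scheme, this is $o(N)$. Since $\mathcal R_p$ is convex and closed under increasing either coordinate, the proposition follows. ∎
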